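# Iteratively weighted large-margin angle-based classifiers need not converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteratively weighted angle-based support vector machine of Fu, Zhang and Liu refits on the observations whose margins lie in a band, until the weights repeat. It was introduced as having the same fixed points as the difference of convex algorithm for the truncated hinge loss. We ask whether it reaches one of them, and show that for every number of classes it may not. For linear learning, there is an open set of distributions on which its test error oscillates forever between nearly 0 and nearly 1. For Gaussian kernel learning with a fixed cost parameter and no separate intercept, the probability of stopping tends to zero whenever the covariates have polynomial tails, the labels are noisy and the dimension is not too small. Deciding whether the algorithm stops on a given data set is PSPACE-complete. A simple safeguard restores finite convergence.

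**Keywords**

Computational Complexity; Convergence; Multicategory Classification; Robustness; SVM; Weighted Learning

## 1. Introduction

The support vector machine (SVM) is a standard tool for classification, but its hinge loss is unbounded, so a few mislabeled observations can have a large effect. Wu and Liu [12] truncated the loss at a location $s\le 0$, and Zhang et al. [16] carried this over to the angle-based multicategory framework of [15]. The truncated problem is non-convex. It is usually solved by the difference of convex algorithm (DCA), which never increases the objective and stops after finitely many steps [4].

Wu and Liu [13] and Fu, Zhang and Liu [5] proposed an alternative that needs only a weighted SVM solver. Margins in $[s,1]$ receive weight one, all others receive weight zero, and the classifier is refitted until the weights repeat. The lower cut removes suspected outliers, and the upper cut keeps the subproblems small. Both papers justify the method by its equivalence with the DCA in terms of fixed points. The two angle-based versions are called IWASVM1 and IWASVM2, and the first is the method recommended in [5].

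Having the same fixed points does not imply reaching one. Each cut alone gives a monotone algorithm. The lower cut gives alternating minimization of the truncated objective [14], and the upper cut gives chunking [2], which increases the optimal value of the subproblem. These two monotonicities point in opposite directions. To our knowledge, the convergence of their combination has not been examined.

In this paper, we show that the combination can fail, for both algorithms and any number $k\ge2$ of classes. First, cycles occur on an open set of distributions, where reweighting turns a nearly perfect classifier into one that is nearly always wrong. They can also be caused by an arbitrarily small contamination of any balanced distribution with a finite mean. Second, in kernel learning no adversary is needed, because cycles arise by themselves in the sparse part of a large sample. Third, the stopping problem is PSPACE-complete. Finally, we give a safeguard under which the algorithm always stops.

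Repeated retraining is known to oscillate when the data distribution responds to the fitted model [9], and the complexity of that setting is studied in [1]. Here the data are fixed and the response is a prescribed weighting rule. Predicting the behavior of $k$-means [10] and of online gradient descent for the SVM [3] is PSPACE-hard. Our third result is in this tradition, but concerns stopping itself. Its proof borrows three-phase clocking from parametron logic [6], and the use of a clock to drive a symmetric threshold network from Orponen [8].

Section 2 reviews the algorithms and constructs a cycle. Section 3 states the three negative results, and Section 4 presents the safeguard. Section 5 concludes. Proofs are in the Appendix.

## 2. Iteratively weighted angle-based classification

Let $(x_i,y_i)\in\mathbb R^p\times\{1,\dots,k\}$, $i=1,\dots,n$, be the training data. The classes are represented by the unit vertices $W_1,\dots,W_k\in\mathbb R^{k-1}$ of a regular simplex, so that $\sum_jW_j=0$ and $\sum_jW_jW_j^\top=\frac{k}{k-1}I$. A function $f:\mathbb R^p\to\mathbb R^{k-1}$ predicts the class maximizing $\langle f(x),W_j\rangle$, with ties going to the smallest index. Throughout, $s\in[-1,0]$ and $\gamma\in[0,1)$ are fixed. This covers the choices $s\in\{0,-1/(k-1)\}$ and $\gamma=1/2$ of [5].

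### 2.1. The two algorithms

An observation with label $y$ and fitted value $u$ has margins $m_r(u,y)$, with coefficients $c_r$ summing to one.

- IWASVM1 has $k$ margins. They are $m_y=\langle u,W_y\rangle/(k-1)$ with $c_y=\gamma$, and $m_r=-\langle u,W_r\rangle$ with $c_r=(1-\gamma)/(k-1)$ for $r\ne y$.
- IWASVM2 has the single margin $\min_{r\ne y}\langle u,W_y-W_r\rangle$.

The loss is $\phi(u,y)=\sum_rc_r[1-m_r(u,y)]_+$, which is convex and 2-Lipschitz in $u$. Call a pair $(i,r)$ a *term*, with coefficient $c_{ir}$ and margin $m_{ir}(f)=m_r(f(x_i),y_i)$. For a set $S$ of terms, let $f_S$ minimize
$$F_S(f)=\frac1n\sum_{(i,r)\in S}c_{ir}[1-m_{ir}(f)]_++\lambda J(f),\qquad\lambda>0 .$$
For linear learning, $f(x)=b+Bx$ and $J(f)=\|f\|^2/2$, where $\|f\|^2=\|b\|^2+\|B\|_F^2$. For kernel learning, $f=b+g$ and $J(f)=(\|b\|^2+\|g\|^2)/2$, with the reproducing kernel norm on $g$. Up to a rescaling of $\lambda$, these are problems (8) and (10) of [5] with the penalties of its Appendix A. The minimizer is unique. Deleting terms whose margin at $f_S$ exceeds one does not change it.

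Both algorithms start from the set $S_0$ of all terms and iterate
$$f^{(t)}=f_{S_t},\qquad S_{t+1}=\{(i,r):s\le m_{ir}(f^{(t)})\le1\}.\tag{1}$$
They *stop* when $S_{t+1}=S_t$, and $f^{(t)}$ is then a *fixed point*. We write IWASVM for either algorithm. The DCA also starts at $f^{(0)}$, and never increases
$$T(f)=\frac1n\sum_{i,r}c_{ir}\min\{[1-m_{ir}(f)]_+,\,1-s\}+\lambda J(f).$$

### 2.2. Reduction to a scalar problem

Given a list $z_1,\dots,z_N\in\mathbb R^D$, with repeats allowed, and $\mu\ge0$, put
$$G_S(w)=\sum_{i\in S}[1-z_i^\top w]_++\frac\mu2\|w\|^2 .$$
We call $z_i^\top w$ the margin of $z_i$ at $w$. The point $w$ minimizes $G_S$ if and only if
$$\mu w=\sum_{i\in S}\alpha_iz_i,\tag{2}$$
for multipliers $\alpha_i\in[0,1]$ that equal 1 when $z_i^\top w<1$ and 0 when $z_i^\top w>1$.

Let $\kappa=k-1$ for IWASVM1 and $\kappa=(k-1)/k$ for IWASVM2. For $p=D(k-1)+q$, the *lift* of $z$ consists of the $k2^q$ observations
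$$\big((\kappa\,z\otimes W_j,\ \zeta),\ j\big),\qquad j\in\{1,\dots,k\},\quad\zeta\in\{-1,1\}^q .$$
Let $f_w$ be the linear function with $b=0$ and $B=(w_1I,\dots,w_DI,0)$. On the lift of $z$ it takes the values $\kappa(z^\top w)W_j$, so all margins there equal $z^\top w$. For affine $f$, define
$$\Psi_S(f)=\sum_{i\in S}\ \operatorname*{avg}_{(x,y)\in\text{lift of }z_i}\phi(f(x),y)+\frac{\mu\|B\|_F^2}{2(k-1)} .$$

**Lemma 1.** *If (2) holds, then $f_w$ minimizes $\Psi_S$. If $\mu>0$, it is the only minimizer with $b=0$. If the vectors with $0<\alpha_i<1$ span $\mathbb R^D$, it is the only minimizer, even when $\mu=0$.*

On the lifted list with $\lambda=\mu/\{N(k-1)\}>0$, the weighted objective is $\Psi_S/N+\lambda\|b\|^2/2$. Hence (1) exactly reproduces the scalar iteration that minimizes $G_{S_t}$ and then keeps the vectors with margin in $[s,1]$.

### 2.3. A cycle of period three

Let $v_0=(2,1,1)$, $v_1=(1,2,1)$ and $v_2=(1,1,2)$, with indices read modulo 3. Write $[a,b,c]_t$ for the unique vector with margins $a,b,c$ at $v_{t-1},v_t,v_{t+1}$. For example, $v_t=[5,6,5]_t$. We use two parameter settings:
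$$\text{(A)}\ \ \mu=\tfrac15,\ \delta=\tfrac1{10},\ \text{for any }s;\qquad\text{(B)}\ \ \mu=0,\ \delta=\tfrac{|s|}{10},\ \text{for }s<0 .$$
The group $Z_t$ consists of two copies of each of the three *supports*
$$[\delta,1,3]_t,\qquad[2\delta,1,2]_t,\qquad[2\delta,1,4]_t,$$
and one copy of $[5\mu-5\delta,\ 6\mu-3,\ 5\mu-9]_t$. This last vector is $[\frac12,-\frac95,-8]_t$ in (A) and $[\frac s2,-3,-9]_t$ in (B). The supports are linearly independent, since their entries have determinant $-2\delta$. Multipliers $1/2$ on the support copies and $1$ on the last vector give the sum $\mu[5,6,5]_t=\mu v_t$. Thus (2) holds for $Z_t$ at $v_t$.

To start the cycle, let $\Xi$ be the sum, with repeats, of the vectors of $Z_1$ and $Z_2$ with margin below one at $v_0$. Its margins at $v_0,v_1,v_2$ are $5\delta+10\mu-9$, $3+11\mu-5\delta$ and $6+11\mu$. Add 20 copies of $R=[2,\frac12,2]_0$ and one copy of $R'=-\Xi-20R$. All three margins of $R'$ are below $-1$. Since $\Xi+20R+R'=0$, condition (2) holds at $v_0$ for the full list of 42 vectors.

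Let $A_0$ consist of the vectors with margin at most one at $v_0$, and let $A_t=Z_t$ for $t\ge1$. Write $f_t=f_{v_t}$. The displayed entries and Lemma 1 give three properties.

- **(P1)** For $t\ge1$, every vector in $A_t$ has margin in $(s,1)$ at $v_{t-1}$.
- **(P2)** Every vector not in $A_t$ has margin above one at $v_t$, or else $t\ge1$ and its margin at $v_{t-1}$ is outside $[s,1]$.
- **(P3)** $f_t$ is the unique minimizer of $\Psi_{A_t}$.

**Proposition 1.** *On the lift of this list in setting (A), with $\lambda=1/\{210(k-1)\}$, the linear IWASVM has $f^{(t)}=f_t$ for all $t$. No data set produces a cycle of period two.*

## 3. Failure of convergence

In Sections 3.1 and 3.2 the observations are independent draws from a distribution $P$, and $p\ge3(k-1)$. We write $\operatorname{err}(f)$ for the misclassification probability under $P$.

### 3.1. Linear learning

Give the distributions with $E\|X\|<\infty$ the Wasserstein distance $\mathcal W_1$ for the metric $\|x-x'\|+\mathbf 1(y\ne y')$. Fix $\epsilon\in(0,1/2)$ and $\lambda_0>0$. Put $\mathcal I=(0,\lambda_0]$ if $s<0$, and $\mathcal I=\{\lambda_0\}$ if $s=0$.

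**Theorem 1.** *(a) There is a nonempty open set of distributions under each of which, almost surely, the following holds for all large $n$ and all $\lambda\in\mathcal I$. The linear IWASVM never stops, and*
$$\operatorname{err}(f^{(t)})\le\epsilon\ \text{ if }3\mid t,\qquad\operatorname{err}(f^{(t)})\ge1-\epsilon\ \text{ otherwise}.$$
*In contrast, every affine $f$ with $T(f)\le T(f^{(0)})$ has $\operatorname{err}(f)\le\epsilon$.*

*(b) Let $s<0$, and let $P_0$ be any distribution with equiprobable classes and $E\|X\|<\infty$. There is a finitely supported $Q$ such that the following holds under $(1-\epsilon)P_0+\epsilon Q$ and every distribution in a neighborhood of it. Almost surely, for all large $n$ and all $\lambda\in\mathcal I$, the linear IWASVM never stops.*

The open set in (a) contains finite Gaussian mixtures. On it, the unweighted SVM and all DCA iterates are nearly perfect, whereas the quality of the IWASVM depends on the iteration limit modulo 3. For $s<0$, one distribution defeats all $\lambda\le\lambda_0$ at once, so neither tuning in this range nor letting $\lambda\to0$ restores convergence.

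### 3.2. Kernel learning

Consider the Gaussian kernel $\exp\{-\|x-x'\|^2/(2\hat\sigma^2)\}$. The bandwidth may depend on the data, provided that $\hat\sigma/\sigma_n\to1$ in probability for some constants $\sigma_n$. Take $\lambda=\Lambda/n$ with $\Lambda>0$ fixed, which corresponds to a fixed SVM cost parameter.

Let $X$ have density $\pi$, and let $P_j(x)=\Pr(Y=j\mid X=x)$. We assume that the sample has many sparse regions.

**Condition (S).** There are $c>0$ and $N_n\to\infty$ disjoint balls $D_l$, of radius $\sigma_n$ and with centers $a_l$, such that for all $l$ and $j$,
$$n\sigma_n^p\,\pi(x)P_j(x)\ge c\ \text{ on }D_l,\qquad nE\exp\{-\|X-a_l\|^2/(4\sigma_n^2)\}\le1/c .$$

**Theorem 2.** *Assume (S), and let $b^{(t)}$ be the intercept of $f^{(t)}$. For every $\bar b<\infty$,*
$$\Pr\Big(\text{the kernel IWASVM stops and }\sup_t\|b^{(t)}\|\le\bar b\Big)\to0 .$$
*If the model has no separate intercept, then the probability of stopping tends to zero. Condition (S) holds whenever $\inf_{x,j}P_j(x)>0$ and either*

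*(i) $\sigma_n$ is constant and $\pi(x)\asymp\|x\|^{-\nu}$ as $\|x\|\to\infty$, for some $\nu>p$; or*

*(ii) $\sigma_n=n^{-\beta}$ with $0<\beta<1/p$, and $\pi$ is a finite mixture of Gaussian densities.*

Case (i) includes multivariate $t$ covariates with randomly switched labels, a typical setting for a robust classifier. The model without an intercept is the one used in [11]. For the model with an intercept used in [5], our conclusion is weaker: asymptotically, the algorithm can stop only if its intercept becomes arbitrarily large along the way. The cycles in Theorem 2 are local, and we do not claim that they affect the test error.

### 3.3. Deciding whether the algorithm stops

One might hope to recognize the troublesome data sets in advance. No polynomial-time test can do so unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 3.** *Fix $k\ge2$ and rational $s$ and $\gamma$. Given rational training data of any dimension and a rational $\lambda>0$, it is PSPACE-complete to decide whether the linear IWASVM stops. Moreover, for some $c>0$ and infinitely many $n$, there are data sets of size $n$ on which it enters a cycle of period at least $2^{n^c}$.*

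## 4. A safeguarded algorithm

The conflict between the two cuts disappears if the lower cut is updated only when $T$ reaches a new minimum.

**Step 1 (Initialization).** Let $S_0$ contain all terms, and set $t=0$.

**Step 2 (Iteration).** Compute $f^{(t)}=f_{S_t}$. If $t=0$ or $T(f^{(t)})<\min_{u<t}T(f^{(u)})$, set $\mathcal A=\{(i,r):m_{ir}(f^{(t)})\ge s\}$. Otherwise leave $\mathcal A$ unchanged. Put $S_{t+1}=\{(i,r)\in\mathcal A:m_{ir}(f^{(t)})\le1\}$.

**Step 3 (Convergence).** If $S_{t+1}=S_t$, return $f^{(t)}$. Otherwise increase $t$ and go to Step 2.

**Theorem 4.** *For linear or kernel learning, this algorithm stops on every data set. Its output $f$ is a fixed point of the IWASVM, and $T(f)\le T(f^{(0)})$.*

The safeguarded algorithm coincides with the IWASVM for as long as the latter decreases $T$, and it still discards all margins above one. In the situation of Theorem 1(a), its error is at most $\epsilon$.

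## 5. Conclusion

The IWASVM and the DCA can behave very differently despite their common fixed points. The IWASVM can cycle on large random samples, and no efficient test for this exists unless $\mathrm P=\mathrm{PSPACE}$. The safeguard costs one evaluation of $T$ per step, and we recommend using it.

Theorem 2 is asymptotic and relies on rare configurations, so it does not conflict with the small-sample experiments of [5]. We leave open whether its restriction on the intercept can be removed, and what happens when $p<3(k-1)$.

## Appendix A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* We have $\sum_rc_rm_r(u,j)\le\langle u,W_j\rangle/\kappa$. This is an identity for IWASVM1, and for IWASVM2 it says that a minimum is at most a mean. Hence, for $\alpha\in[0,1]$,
$$\phi(u,j)\ge\alpha\{1-\langle u,W_j\rangle/\kappa\}.\tag{A.1}$$
Suppose that equality holds with $0<\alpha<1$. For IWASVM1 this forces $\langle u,W_r\rangle=-1$ for all $r\ne j$, because $\gamma<1$. For IWASVM2 it forces $\langle u,W_j-W_r\rangle=1$ for all $r\neq j$. In both cases $u=\kappa W_j$.

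Let $B_1,\dots,B_D$ be the first $D$ square blocks of $B$, and put $\bar w_l=\operatorname{tr}(B_l)/(k-1)$. The average of $\langle f(x),W_y\rangle/\kappa$ over the lift of $z$ is $z^\top\bar w$. Also $\|B\|_F^2\ge(k-1)\|\bar w\|^2$, with equality only for the matrix of $f_{\bar w}$. By (A.1) and (2),
$$\Psi_S(f)\ge\sum_{i\in S}\alpha_i(1-z_i^\top\bar w)+\frac\mu2\|\bar w\|^2=G_S(w)+\frac\mu2\|\bar w-w\|^2 .$$
Since $\Psi_S(f_w)=G_S(w)$, the first two claims follow. Every minimizer attains equality in (A.1), so it agrees with $f_w$ on the lifts of the vectors with $0<\alpha_i<1$. If these vectors span $\mathbb R^D$, their lifts affinely span $\mathbb R^p$. This proves the last claim. □

*Proof of Proposition 1.* The first claim follows by induction from (P1)–(P3).

For the second, suppose that $f\ne f'$ and that each is the fit on the band of the other. Let $U$ contain the terms with $s\le m(f)\le1$ and $m(f')\le1$, and define $U'$ symmetrically. Then $f'=f_U$ and $f=f_{U'}$. Adding $F_U(f)>F_U(f')$ and $F_{U'}(f')>F_{U'}(f)$ gives
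$$\sum_{U\setminus U'}c\,\{m(f')-m(f)\}+\sum_{U'\setminus U}c\,\{m(f)-m(f')\}>0 .$$
A term in $U\setminus U'$ has $m(f')<s\le m(f)$, and symmetrically for $U'\setminus U$. So no summand is positive, which is a contradiction. □

## Appendix B. Proof of Theorem 1

Divide the covariates by a constant $a>0$, chosen below, and work in these units. The penalty becomes $\lambda\|b\|^2/2+\lambda\|B\|_F^2/(2a^2)$.

*The reference distribution.* Let $Q$ be uniform on the lifted list of Section 2.3, counting repeats. Use setting (B) if $s<0$ and (A) if $s=0$. Put $P^\circ=(1-\eta)H+\eta Q$, and call its atoms *sites*. The sites of $Q$ inherit membership of $A_t$ from their vectors.

- For (a), $H$ is uniform on the lift of $[-2,2,-2]_0$. Its sites belong to no $A_t$, and $\eta$ is small.
- For (b), $H$ puts $x=0$ with a uniform label. Its sites belong to every $A_t$, and $\eta=\epsilon$.

Properties (P1) and (P2) still hold. Define
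$$\Phi_t(f)=E_{P^\circ}\{\mathbf 1_{A_t}\phi(f(X),Y)\}+\frac{\eta\mu\|B\|_F^2}{84(k-1)} .$$
In (a) this equals $\eta\Psi_{A_t}/42$. In (b) there is the additional term $(1-\eta)\operatorname{avg}_j\phi(b,j)$, which by (A.1) is minimized at $b=0$. So $f_t$ is the unique minimizer of $\Phi_t$. Only four different functions $\Phi_t$ occur.

Choose $r\in(0,1)$ so small that the closed $r$-balls around $f_0,f_1,f_2$ are disjoint. We also require that all strict inequalities in (P1) and (P2) survive moving the function and the site by at most $r$. By convexity and compactness, there is $c>0$ with
$$\Phi_t(f)-\Phi_t(f_t)\ge c\|f-f_t\|\quad\text{whenever }\|f-f_t\|\ge r.\tag{B.1}$$

Let $0<\Delta<r^2$. In setting (A), choose $a$ with $\lambda_0/a^2=\eta\mu/\{42(k-1)\}$. In setting (B), take any $a$ with $\lambda_0/a^2\le\Delta$. For $\lambda\in\mathcal I$, the actual penalty is then at least the penalty in $\Phi_t$, and exceeds it at $f_t$ by at most $C\Delta$. Here and below, $C$ does not depend on $\Delta$, $a$, $\lambda$, $n$ or $t$.

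*Stability.* Suppose that the empirical distribution satisfies $\mathcal W_1(P_n,P^\circ)\le\Delta$. We show that, for small $\Delta$, $\|f^{(t)}-f_t\|<r$ for all $t$.

Couple observations and sites optimally, and call a pair *good* if its distance is at most $\sqrt\Delta$. Good pairs have equal labels, and the other pairs have total mass at most $\sqrt\Delta$.

Let $t=0$, or assume the claim for $t-1$. In a good pair whose site is in $A_t$, all terms of the observation lie in $S_t$, by (P1). Discarding all other pairs gives
$$F_{S_t}(f)\ge\Phi_t(f)-C\sqrt\Delta\,(1+\|f\|).$$
By (P2), good pairs whose site is outside $A_t$ contribute nothing to $F_{S_t}(f_t)$. The pairs that are not good contribute at most $C(\sqrt\Delta+\Delta)$. Thus
$$F_{S_t}(f_t)\le\Phi_t(f_t)+C\sqrt\Delta.\tag{B.2}$$
For small $\Delta$, these two bounds and (B.1) give $F_{S_t}(f)>F_{S_t}(f_t)$ whenever $\|f-f_t\|\ge r$. This completes the induction. Consecutive iterates differ, so the algorithm never stops.

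If $\mathcal W_1(P,P^\circ)<\Delta$, this argument applies almost surely for all large $n$, because $\mathcal W_1(P_n,P)\to0$ almost surely.

*Part (b).* In the new units, $(1-\epsilon)P_0+\epsilon Q$ is within $E_{P_0}\|X\|/a$ of $P^\circ$, where the expectation is in the original units. Take $a$ so large that this is below $\Delta$.

*Part (a).* Take the open set $\{P:\mathcal W_1(P,P^\circ)<\Delta\}$. At a site $(x,y)$ of $H$, $f_t(x)$ equals $2\kappa W_y$ if $3\mid t$, and $-2\kappa W_y$ otherwise. The prediction is correct in the first case and wrong in the second. We may assume that $r$ was chosen to preserve this too. Coupling $P$ with $P^\circ$ shows that the error is at most $\eta+\sqrt\Delta$ in the first case, and at least $1-\eta-\sqrt\Delta$ in the second.

By (B.2),
$$T(f^{(0)})\le F_{S_0}(f_0)\le\eta\Psi_{A_0}(f_0)/42+C\sqrt\Delta .$$
A misclassified observation has truncated loss at least $(1-\gamma)/(k-1)$. Choose first $\eta$ and then $\Delta$ small enough that $\eta+\sqrt\Delta\le\epsilon$ and that $T(f)\le T(f^{(0)})$ implies training error at most $\epsilon/2$. The error sets of affine classifiers form a VC class, so training errors converge to test errors uniformly, almost surely. □

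## Appendix C. Proof of Theorem 2

We first show that a tight cluster cycles regardless of how the weights of the other observations evolve. Let $(\xi_a,y_a)$ run through the lifted list in setting (A), with repeats. For an integer $M$, put
$$M'=Mk2^q,\qquad\ell^2=\frac{\Lambda(k-1)}{\mu M'} .$$
A *cluster* consists, for each $a$, of $M$ observations with label $y_a$ within distance $\ell^2$ of $\ell\xi_a$.

**Lemma 2.** *Let the bandwidth be 1, and fix $\Lambda$, $\bar b$ and $\bar Z$. The following holds for all large $M$. If the sample contains a cluster, the other observations satisfy $\sum_i\exp(-\|x_i\|^2/3)\le\bar Z$, and the intercept is absent or satisfies $\sup_t\|b^{(t)}\|\le\bar b$, then the IWASVM never stops.*

*Proof.* Choose $r>0$ so that changing fitted values by at most $r$ preserves the strict inequalities in (P1) and (P2). We also take $r<\kappa/2$. We prove by induction that
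$$\|f^{(t)}(x_i)-f_t(\xi_a)\|\le r\tag{C.1}$$
for every cluster observation $i$ attached to $a$. Implied constants do not depend on $M$, $n$ or $t$.

Write $K$ for the kernel. The optimality conditions give $f^{(t)}=b^{(t)}+\sum_i\theta_iK(x_i,\cdot)$, where $-\Lambda\theta_i$ is a subgradient of the weighted loss of observation $i$ at its fitted value. In particular, $\|\theta_i\|\le2/\Lambda$.

Let $\hat g$ be the part of the sum coming from the cluster, and put $h=f^{(t)}-\hat g$. By hypothesis, $h$ and its first derivatives are $O(1)$ on the unit ball. The same optimality conditions show that $\hat g$ minimizes the convex function
$$\mathcal E(g)=\frac1{M'}\{\text{weighted loss of }h+g\text{ on the cluster}\}+\frac{\mu\ell^2\|g\|^2}{2(k-1)} .$$
The functions $e^{-\|x\|^2/2}$ and $x_le^{-\|x\|^2/2}$, $l=1,\dots,p$, are orthonormal in the Gaussian kernel space. They represent the value and the first derivatives at 0. Second derivatives of any $g$ are uniformly $O(\|g\|)$; see [11, Chapter 4].

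Take $g^*(x)=e^{-\|x\|^2/2}\{f_t(x)/\ell-h(0)\}$. Then $\ell^2\|g^*\|^2=\|f_t\|^2+O(\ell^2)$, and $(h+g^*)(x_i)=f_t(\xi_a)+O(\ell)$ on the cluster. By (P2) and the induction hypothesis, observations outside $A_t$ contribute no loss. Hence
$$\mathcal E(\hat g)\le\mathcal E(g^*)\le\Psi_{A_t}(f_t)+O(\ell).$$
In particular, $\|\hat g\|=O(1/\ell)$.

Put $\tilde f(x)=h(0)+\hat g(0)+\ell\,\nabla\hat g(0)x$. Taylor's theorem gives $f^{(t)}(x_i)=\tilde f(\xi_a)+O(\ell)$ on the cluster, and Bessel's inequality gives $\|\nabla\hat g(0)\|_F\le\|\hat g\|$. Observations in $A_t$ have full weight, by (P1) and the induction hypothesis, or because $t=0$. Therefore
$$\mathcal E(\hat g)\ge\Psi_{A_t}(\tilde f)-O(\ell).$$
So $\tilde f$ minimizes $\Psi_{A_t}$ up to $O(\ell)$. By (P3) and convexity, $\|\tilde f-f_t\|\to0$ uniformly as $M\to\infty$. This proves (C.1).

At a lifted support of $Z_t$, the values of $f_t$ and $f_{t+1}$ differ by at least $\kappa>2r$. Hence $f^{(t+1)}\ne f^{(t)}$ for all $t$. □

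*Clusters occur.* Fix $\epsilon>0$ and put $\bar Z=2/(c\epsilon)$. Fix $M$ as in Lemma 2, so large that the cells defined next are disjoint and lie in $D_l$. A *cell* of $D_l$ is a ball of radius $\sigma_n\ell^2/2$ around $a_l+\sigma_n\ell\xi_a$, together with the label $y_a$. There is one cell for each distinct pair $(\xi_a,y_a)$.

Let $E_l$ be the event that each cell $e$ holds exactly the number $n_e$ of observations needed for a cluster, and that $D_l$ holds no others. Put $N_*=\sum_en_e$. By (S), the cell probabilities $q_{le}$ and $q_l=\Pr(X\in D_l)$ are of order $1/n$, uniformly in $l$. Thus
$$\Pr(E_l)=\frac{n!}{(n-N_*)!}\,(1-q_l)^{n-N_*}\prod_e\frac{q_{le}^{n_e}}{n_e!}$$
is bounded away from zero. The same formula for two balls gives $\Pr(E_l\cap E_{l'})=\{1+o(1)\}\Pr(E_l)\Pr(E_{l'})$, uniformly in $l\ne l'$. By Chebyshev's inequality, $U=\sum_l\mathbf 1(E_l)$ satisfies $U/EU\to1$ in probability.

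Let $V_l=\sum_{X_i\notin D_l}\exp\{-\|X_i-a_l\|^2/(4\sigma_n^2)\}$. For large $n$, (S) gives $E(V_l\mid E_l)\le2/c$. Hence $U'=\sum_l\mathbf 1(E_l,\,V_l>\bar Z)$ satisfies $EU'\le\epsilon EU$, and so $\Pr(U'\ge EU/2)\le2\epsilon$.

With probability at least $1-2\epsilon-o(1)$, some $l$ therefore satisfies both $E_l$ and $V_l\le\bar Z$. When $\hat\sigma/\sigma_n$ is close enough to one, Lemma 2 applies in the coordinates $(x-a_l)/\hat\sigma$. Letting $\epsilon\to0$ proves both limits.

*Verification of (S).* In case (i), place the centers more than $2\sigma_n$ apart on the sphere of radius $\rho=n^{1/\nu}$. Then $n\pi\asymp1$ on the balls, and $n\pi=O(1)$ on $\{\|x\|\ge\rho/2\}$. The remaining region contributes at most $n\exp\{-\rho^2/(16\sigma_n^2)\}\to0$ to the second bound in (S).

In case (ii), choose a point $a$ with $n\sigma_n^p\pi(a)=1$. Then $\|a\|=O(\sqrt{\log n})$. Since $\|\nabla\log\pi(x)\|\le C(1+\|x\|)$, we have $n\sigma_n^p\pi\asymp1$ within distance $1/\log n$ of $a$. This region holds a diverging number of disjoint balls of radius $\sigma_n$. For their centers, the second quantity in (S) is at most
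$$C\int\exp\{C\sigma_n\|u\|(1+\|a_l\|+\sigma_n\|u\|)-\|u\|^2/4\}\,du=O(1).\qquad\square$$

## Appendix D. Proof of Theorem 3

*Membership.* In terms of the scores $\langle f,W_j\rangle$, each fit is a convex quadratic program with rational coefficients. It can be solved exactly in polynomial time [7]. There are at most $2^{nk}$ weight patterns, so simulation with a counter decides stopping in polynomial space.

*The source problem.* Consider gates arranged in layers $\mathcal L_0,\mathcal L_1,\mathcal L_2$, indexed modulo 3. A gate $g\in\mathcal L_t$ has input wires from $\mathcal L_{t-1}$ and a threshold $\theta_g\in\{1,2,3\}$. Given $C_0\subset\mathcal L_0$, let $C_t$ consist of the gates of $\mathcal L_t$ with at least $\theta_g$ inputs in $C_{t-1}$.

It is PSPACE-hard to decide whether a given gate $g^*\in\mathcal L_0\setminus C_0$ ever belongs to $C_t$. Indeed, encode a polynomial-space Turing machine by one gate of $\mathcal L_0$ for each tape cell and symbol, with the head and state included in the symbols. Layer $\mathcal L_1$ forms conjunctions over three adjacent cells. Layer $\mathcal L_2$ forms the disjunctions giving the next symbols, and $\mathcal L_0$ copies them. The gate $g^*$ is the disjunction of the gates of $\mathcal L_2$ that show the accepting state.

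*The list.* We build a scalar problem with penalty $\|w\|^2/2$ in $\mathbb R^3\times\mathbb R^E$. Here $E$ is the set of wires, together with one extra wire attached only to $g^*$. Put $\omega=|E|+3$, and let $n_g$ be $1/\omega$ times the indicator of all wires attached to $g$.

Positive integers $M$, $L$ and $\rho$ will be chosen in that order. In this appendix, $[a,b,c]_t$ is the vector of $\mathbb R^3\times\{0\}$ with margins $a,b,c$ at $Mv_{t-1},Mv_t,Mv_{t+1}$. The intended iterates and the resting point are
$$w_t=Mv_t+\sum_{g\in C_t}n_g,\qquad w^*=LM(v_0+v_1+v_2).$$
The list has four parts.

1. *Clock.* The groups $Z_t$ with the entries of setting (A), and all multiplicities multiplied by $5M^2$.
2. *Gates.* For $g\in\mathcal L_t$, the vector $z_g=[\,s-(\theta_g-\frac12)/\omega^2,\,-3,\,-3\,]_t+n_g$.
3. *Brakes.* There are $\nu=\|w^*\|^2=48L^2M^2$ copies of each of $d+e$ and $d-e$. Here $d=w^*/\nu$, and $e$ is $[2,-4,2]_0$ plus $4\omega$ times the unit vector of the extra wire. Note that $d^\top e=0$.
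4. *Starters.* There are $\rho$ copies of $R=[2,\frac12,2]_0$ and one of $R'=-\Xi-\rho R$. Here $\Xi$ sums the vectors of parts 1–3 with margin below one at $w_0$, excluding $Z_0$ and the gates of $C_0$.

Every iterate $w$ considered below satisfies $R^\top w\ge1/2$ and $\|w\|\le\bar w$, for a polynomial bound $\bar w$ independent of $\rho$. Taking $\rho>2\|\Xi\|\bar w+2$ keeps the margin of $R'$ below $-1$ throughout.

*Margins at $w_t$.* Gates in one layer share no wire, so $0\le n_g^\top w_t<1$. Gates outside $\mathcal L_{t+1}$ therefore have margin below $-2$. A gate of $\mathcal L_{t+1}$ with $j$ inputs in $C_t$ has margin
$$s+(j-\theta_g+\tfrac12)/\omega^2,$$
which lies in $[s,1]$ exactly when $g\in C_{t+1}$.

Next, $d^\top w_t=1/(3L)$. We have $e^\top w_t=0$ if $g^*\in C_t$, and $e^\top w_t\in\{2,-4\}$ otherwise. So both brakes are in the band if $g^*\in C_t$, and neither is otherwise.

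*The simulation.* Condition (2) holds at $w_t$ for $Z_t$ together with the gates of $C_t$. To see this, note that those gates have multiplier one and supply exactly the wire coordinates of $w_t$. Their $\mathbb R^3$ parts have bracket entries bounded by 3 in absolute value. These parts are cancelled by changing the total multipliers of the three independent supports by $O(|C_t|)$. Each total starts at $5M^2$ and may range over $[0,10M^2]$, so it suffices to take $M$ equal to a large constant times the number of gates.

Since $\Xi+\rho R+R'=0$, the fit on the full list is $w_0$. Suppose that the current iterate is $w_{t-1}$ and $g^*\notin C_{t-1}$. Then $S_t$ consists of $Z_t$, the gates of $C_t$, the supports of $Z_{t-1}$, and possibly the copies of $R$. The last two kinds have margin at least two at $w_t$, so the next iterate is $w_t$. If $g^*$ never belongs to $C_t$, the algorithm thus never stops.

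*Stopping.* Let $\tau$ be the first time with $g^*\in C_\tau$. Then $S_{\tau+1}$ consists of the brakes, the copies of $R$, and a set $U$ of clock and gate vectors. Let $\Gamma$ be the sum of the norms of all clock and gate vectors. It does not depend on $L$ or $\rho$.

The fit on the brakes alone is $w^*$, with all multipliers $1/2$. The loss on $U$ is $\Gamma$-Lipschitz. By strong convexity, the fit $w'$ on the brakes and $U$ satisfies $\|w'-w^*\|\le\Gamma$.

For $R$ and for each clock or gate vector, the three bracket entries have a sum of absolute value at least 3. The margin at $w^*$ is $L$ times this sum. For polynomially large $L$, all these margins lie outside $[-1,1]$ at both $w^*$ and $w'$, and that of $R$ exceeds one. Hence $w'$ is also the fit on $S_{\tau+1}$.

Let $a_\pm\in[0,\nu]$ be the total multipliers of $d\pm e$ at $w'$. Subtracting $w^*=\nu d$ from (2) gives
$$\|(a_++a_--\nu)d+(a_+-a_-)e\|\le2\Gamma .$$
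Since $d\perp e$, $\|d\|=\nu^{-1/2}$ and $\|e\|\ge1$, we get $|a_\pm-\nu/2|\le\Gamma(\sqrt\nu+1)<\nu/2$ for polynomially large $L$. So both brakes have margin exactly one at $w'$. The set $S_{\tau+2}$ therefore consists of the brakes, the next fit is $w^*$, and $S_{\tau+3}=S_{\tau+2}$.

*Completion.* The list is rational and has polynomial size. Lift it with $q=0$ and apply Lemma 1. To make the covariates rational, replace $W_j$ in them by the $j$th unit vector of $\mathbb R^k$ minus $(1,\dots,1)/k$. This is an isometric embedding followed by multiplication by $\sqrt{(k-1)/k}$. Multiplying $\lambda$ by $(k-1)/k$ leaves the run unchanged, since the intercept is zero for any positive intercept penalty. This proves hardness.

Finally, apply the construction to a machine that runs an $m$-bit counter cyclically and never accepts. The period is at least $2^m$, while $n$ is polynomial in $m$. □

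## Appendix E. Proof of Theorem 4

There are finitely many possible fits, so $T$ reaches a new minimum only finitely often. After the last update of $\mathcal A$, consider consecutive sets $S,S'\subset\mathcal A$. The terms of $S\setminus S'$ have margin above one at $f_S$. Hence $f_S=f_{S\cap S'}$, and
$$\min F_{S'}\ge F_{S\cap S'}(f_{S'})\ge\min F_{S\cap S'}=\min F_S .$$
The second inequality is strict unless $f_{S'}=f_S$. The optimal value cannot increase forever, so two consecutive fits eventually agree, and the algorithm stops.

Let $f$ be the output, and let $f^\circ$ be the iterate at which $\mathcal A$ was last set. The terms of $\mathcal A$ omitted from the final fit have margin above one at $f$, so $f=f_{\mathcal A}$. For every function $g$,
$$T(g)\le F_{\mathcal A}(g)+\frac{1-s}{n}\sum_{(i,r)\notin\mathcal A}c_{ir},$$
with equality at $g=f^\circ$. If $f\ne f^\circ$, then $T(f)<T(f^\circ)$, which would have caused a further update. Thus $f=f^\circ$. The final set of terms is then exactly the band of $f$, so $f$ is a fixed point of (1), and $T(f)\le T(f^{(0)})$. □
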